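# Proof of Tighter Bounds on the Suboptimality of Symmetric Policies in Asymmetric Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The purpose of this paper is to improve the main theorem of (Zinkevich & Balch, 2001b), and to determine how far it can be improved. That theorem concerns a finite Markov decision process (MDP) with discount $\gamma$, reward range $|R|$, reward asymmetry $\Delta R$ and transition asymmetry $\Delta T$. It provides a symmetric policy whose loss at every state is at most

$$\frac{\Delta R}{1-\gamma}+\frac{|R|\,\Delta T\,\gamma}{(1-\gamma)(1-(1-\Delta T)\gamma)}.\tag{1}$$

We replace $\Delta T$ by a pairwise asymmetry $\delta\le\Delta T$, and we write $|V^*|$ for the range of the optimal value function. Our bounds have the two forms

$$B(\kappa)=\frac{\kappa\,\bigl(\Delta R+\gamma\delta|R|/(1-\gamma)\bigr)}{1-\gamma+\kappa\gamma\delta},\qquad C(\kappa)=\frac{\kappa\,(\Delta R+\gamma\delta|V^*|)}{1-\gamma}.$$

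In each, $\kappa$ multiplies both asymmetries, and $B(1)$ is already at most (1). Suppose that each equivalence class has at most $k\ge2$ states, and put $\beta=\gamma(1-\delta)$ and $h=1/(1-\beta)$. The argument has five steps.

1. Define a constant $\kappa_k<1$, depending only on $k$ and $\beta$.

   (a) Show that $1-\kappa_2=(\ln h+O(1))/h$.

   (b) Show that $1-\kappa_k\sim 1/((k-2)h^2)$ as $h\to\infty$ when $k\ge3$.

2. Construct a deterministic symmetric policy (Policy I) with loss at most $\min\{B(1),C(1)\}$.

3. Obtain a stationary randomized symmetric policy (Policy II) with loss at most $\min\{B(\kappa_k),C(\kappa_k)\}$.

4. For $k\ge3$, obtain a symmetric policy with memory (Policy III) with loss at most $B(\hat\kappa_k)$, where
$$\hat\kappa_k=1-\frac{(k-1)(1-\beta)}{k(k-1-\beta)}.$$

5. Construct worst-case MDPs.

   (a) Show that $B(1)$, $C(1)$ and $B(\hat\kappa_k)$ are each exactly the worst case for their kind of policy.

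   (b) Show that $B(\kappa_k)$ is exactly the worst case when $\delta=0$ and $|R|$ is unrestricted. Under an explicit smallness condition on the asymmetries, show that it is within a factor $1+(1-\kappa_k)\gamma\delta/(1-\gamma)$ of the worst case.

The closest later result is the tight simulation lemma of (Lobel & Parr, 2024). For rewards in $[0,1]$, it says that a model with reward error $\epsilon$ and total variation error $\tau$ misjudges the value of a policy by at most $\frac1{1-\gamma}-\frac{1-\epsilon}{1-\gamma(1-\tau)}$. Planning in the model therefore loses at most twice this amount. Every symmetric model has $\epsilon\ge\Delta R/2$ and $\tau\ge\delta/2$, so this route gives at best $2B(1/2)\ge B(1)$. Earlier bounds from approximate models appear in (Ravindran & Barto, 2004) and (Abel et al., 2016). Weighing transition errors by the range of a value function, or by the diameter, is also an established idea (Müller, 1997; Ortner et al., 2014).

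It has long been known that randomization can help when states are confused (Singh et al., 1994). The bounds for randomized aggregated policies in (Petrik & Subramanian, 2014) and (Russo, 2020) measure the error on value functions, and do not use the size of the classes. Step 2 is an elementary refinement of known overlap arguments. The main contribution is to go below $B(1)$ and $C(1)$, together with the lower bounds. We know of no earlier result that does this. For background on symmetries in MDPs, see (Zinkevich & Balch, 2001a).

## 2 Profiles: The Value of a Correct Guess

Fix a finite MDP $(\mathcal S,\mathcal A,T,R)$ with $\gamma\in[0,1)$, and a deterministic optimal policy $\sigma^*$. A symmetry consists of equivalence relations on states and on state-action pairs, both written $\sim$. Whenever $s\sim s'$, each action $a$ must have a *counterpart* $a'$ with $(s,a)\sim(s',a')$. We call the equivalence classes of states *classes*, and those of pairs *action classes*.

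**Definition 1** *Let $T(s,a,y)$ be the probability of moving into the class $y$. With the maxima taken over $(s,a)\sim(s',a')$, define*

$$\Delta R=\max\,\bigl(R(s,a)-R(s',a')\bigr),\qquad \delta=\max\,\tfrac12\sum_y|T(s,a,y)-T(s',a',y)|.$$

*Also define $|R|=\max R-\min R$ and $|V^*|=\max V^*-\min V^*$.*

The quantity $\Delta T$ is the maximum over action classes of $1-\sum_y\min T(s,a,y)$, with the minimum taken over the whole action class. Hence $\delta\le\Delta T$. The gap can be large. If the $i$th of $k$ equivalent pairs moves uniformly to all but the $i$th of $k$ classes, then $\delta=1/(k-1)$ and $\Delta T=1$.

**Definition 2** *A stationary policy, deterministic or randomized, is **symmetric** if equivalent states give the same probability to each action class. A **symmetric policy with memory** selects an action class using only the classes seen so far, its earlier selections, and private randomness. It then plays a fixed representative of that action class at the current state. The **loss** of a policy $\sigma$ is $\max_s(V^*(s)-V_\sigma(s))$.*

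What can an agent do if it may not distinguish equivalent states? It can guess a state and play the counterpart of that state's optimal action. We will track a function $W(\alpha)$, the amount saved relative to the worst case when the guess is correct with probability $\alpha$.

Suppose the guess has distribution $c$, the true state has distribution $b$, and guess $j$ is correct with probability $\alpha_j$. A stationary policy must redraw its guess, after which guess $j$ is correct with probability $b_j$. This motivates the next definition. From now on, $\theta=1-\beta=1/h$.

**Definition 3** *A **profile** is a concave, nondecreasing, $h$-Lipschitz function $W:[0,1]\to\mathbb R$ with $0\le W(1)\le h$. Write $G(\alpha)=\alpha+\beta W(\alpha)$. The profile is **admissible** if*

$$\sum_{j=1}^k c_jW(\alpha_j)\le\sum_{j=1}^k c_jG(b_j)\tag{2}$$

*for all probability vectors $b,c\in\mathbb R^k$ and all $\alpha_j\in[0,1]$ with $c_j\alpha_j\le b_j$. Let $w_k$ be the largest value of $W(1)$ over admissible profiles, and let $\kappa_k=1-\theta w_k$.*

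The zero profile is admissible, and the maximum exists by the Arzelà–Ascoli theorem. Taking $c_1=1$ and $\alpha_1=b_1=\alpha$ shows that every admissible profile has $W(\alpha)\le h\alpha$.

**Lemma 1** *The following estimates hold.*

*(a) For all $k\ge2$, $\;w_k\ge\theta/(k-2\beta)$.*

*(b) $\ln h-2\le w_2\le\ln h+6$.*

*(c) If $k\ge3$ and $\theta\le1/16$, then $\displaystyle w_k\le\frac{\theta}{k-2}\cdot\frac{(1+\sqrt\theta)^2}{1-3\sqrt\theta}$.*

Proof:

(a) Let $t=\theta/(k-2\beta)\le1/2$ and $\lambda=2t(1-t)$, and take $W(\alpha)=t-\lambda(1-\alpha)$. Put $m_j=\min(b_j,c_j)$, $\bar m_j=\max(b_j,c_j)$ and $S=\sum_jm_j$. Since $c_j\alpha_j\le m_j$ and $\theta(1-2t)=(k-2)t$,

$$\sum_jc_jW(\alpha_j)-\beta\sum_jc_jW(b_j)\le\theta(t-\lambda)+\lambda S=\lambda S-(k-2)t^2.$$

We must show that the right side is at most $b\cdot c$.

First, $\sum_jm_j/\bar m_j\le k-2+2S$, reading $0/0$ as $0$. This is clear if $S=1$. If $S<1$, averaging gives one index with $m_j/c_j\le S$ and one with $m_j/b_j\le S$. They are distinct, because $b_j<c_j$ at the first and $c_j<b_j$ at the second. The other $k-2$ ratios are at most $1$.

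Next, $b_jc_j=m_j\bar m_j\ge2tm_j-t^2m_j/\bar m_j$. Summing over $j$,

$$b\cdot c\ge2tS-t^2(k-2+2S)=\lambda S-(k-2)t^2.$$

(b) For the lower bound, let $N=1+h/2$, and define $f$ by $f(0)=0$ and $f'(t)=\min(N,1/t)-1$. Then $f$ is a profile, $f(1)=\ln N$, and $f(t)\le ht/2$.

Relabel so that $c=(p,q)$ and $b=(z,1-z)$ with $z\le p$. By monotonicity, it suffices to test (2) at $\alpha_1=z/p$ and $\alpha_2=1$, dropping the first term if $p=0$. Using $f'(t)\le1/t-1$ and $q\le1-z$,

$$p\,[f(z/p)-f(z)]\le p\ln(1/p)-qz\le q(1-z),$$

$$q\,[f(1)-f(1-z)]\le\int_0^z\frac{qt}{1-t}\,dt\le\frac{z^2}2\le\frac{pz}2,$$

$$\theta\,[pf(z)+qf(1-z)]\le\frac{pz}2+\theta q\ln N.$$

Also, $b\cdot c=pz+q(1-z)\ge q(z^2+1-z)\ge3q/4$. Adding the three lines therefore gives

$$pf(z/p)+qf(1)-\beta\,[pf(z)+qf(1-z)]\le\bigl(1+\tfrac43\theta\ln N\bigr)\,b\cdot c.$$

So $f/(1+\frac43\theta\ln N)$ is admissible. Since $\ln(1+x)\le\sqrt x$,

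$$w_2\ge\ln N-\tfrac43\theta\ln^2N\ge\ln N-\tfrac23\ge\ln h-2.$$

For the upper bound, let $W$ be admissible and let $0<x'\le x\le1$. Apply (2) with $c=(x'/x,\,1-x'/x)$, $b=(x',1-x')$ and $(\alpha_1,\alpha_2)=(x,1)$. Because $G(1-x')\le W(1)+1$,

$$W(x)\le\beta W(x')+x'+x/x'-1.$$

Iterate along $x_n=n^{-2}$ up to $n=L=\lceil\sqrt h\,\rceil$, where $W(x_L)\le hx_L\le1$. This yields

$$W(1)\le1+\sum_{n=2}^L\Bigl(\frac1{n^2}+\frac2{n-1}+\frac1{(n-1)^2}\Bigr)\le\ln h+6.$$

(c) Let $W$ be admissible, $d=-W(0)\ge0$ and $F=W+d$, so that $0\le F(x)\le hx$. Given $x\in[0,1]$ and $p\in(0,1]$, put $x'=px/(k-2)$. Apply (2) with

$$c=\Bigl(1-p,\tfrac p{k-2},\dots,\tfrac p{k-2},0\Bigr),\quad b=(0,x',\dots,x',1-px),\quad(\alpha_j)=(0,x,\dots,x,0).$$

The result is $F(x)\le\theta d/p+x'+\beta F(x')$.

Start at $x=1$. Use this inequality once with $p=\theta/(1-3\sqrt\theta)\le1$, and then three times with $p=\sqrt\theta$, reaching the points $x_1,\dots,x_4$. The four terms $\theta d/p$ sum to $d$. Hence

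$$W(1)=F(1)-d\le x_1+x_2+x_3+hx_4\le x_1(1+\sqrt\theta)^2,$$

which is the claim. ■

## 3 Policy I: Deterministic Imitation

How much does one step of imitation cost? We answer this for an arbitrary profile, because all three policies use the same calculation.

Shift the rewards so that $\min R=0$, and let $M=|R|/(1-\gamma)$. Given a profile $W$, put $w=W(1)$ and $\kappa=1-\theta w\in[0,1]$. Choose either

$$(\ell,\Lambda)=(B(\kappa),\,M-B(\kappa))\qquad\text{or}\qquad(\ell,\Lambda)=(C(\kappa),\,|V^*|).$$

Here $\Lambda\ge0$, since $\Delta R\le|R|$. Put $\eta=\Delta R+\gamma\delta\Lambda$ and $U=V^*-\ell-\eta w$. With either choice $(1-\gamma)\ell=\kappa\eta$, or equivalently

$$\gamma\ell+\eta(1+\beta w)=\ell+\eta w.\tag{3}$$

**Definition 4** *A function $v:\mathcal S\to[0,M]$ is **good** if, for all $s\sim s'$ and all $\alpha\in[0,1]$,*

$$\alpha v(s)+(1-\alpha)v(s')\ge U(s)+\eta W(\alpha).$$

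The good functions form a compact convex set, which contains the constant $M$. Taking $\alpha=1$ shows that a good function satisfies $v\ge V^*-\ell$. Write $Q_v(s,a)=R(s,a)+\gamma\sum_zT(s,a,z)v(z)$.

**Lemma 2** *If $v$ is good, $a=\sigma^*(s)$ and $(s',a')\sim(s,a)$, then for all $\alpha\in[0,1]$,*

$$\alpha Q_v(s,a)+(1-\alpha)Q_v(s',a')\ge U(s)+\eta G(\alpha).$$

Proof:

The two distributions of the next class overlap in mass at least $1-\delta$. So the next states $Z$ and $Z'$ can be coupled in such a way that $Z\sim Z'$ on an event of probability exactly $1-\delta$. On that event,

$$\alpha v(Z)+(1-\alpha)v(Z')\ge V^*(Z)-\ell-\eta(w-W(\alpha)).$$

For arbitrary states $z,z'$ we have $v(z')\ge V^*(z)-\ell-\Lambda$. For the first choice of $(\ell,\Lambda)$ this follows from $v\ge0$, and for the second from $v\ge V^*-\ell$. So off the event,

$$\alpha v(Z)+(1-\alpha)v(Z')\ge V^*(Z)-\ell-(1-\alpha)\Lambda.$$

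Now take expectations, and use $R(s',a')\ge R(s,a)-\Delta R$ and $V^*(s)=R(s,a)+\gamma\,\mathbb E V^*(Z)$. The left side of the claim is at least

$$V^*(s)-\gamma\ell-(1-\alpha)\eta-\beta\eta(w-W(\alpha)).\tag{4}$$

By (3), this equals $U(s)+\eta G(\alpha)$. ■

**Lemma 3** *In each class, choose a state $s$ that maximizes $V^*$, and let every state of the class play a counterpart of $\sigma^*(s)$. This deterministic symmetric policy has loss at most $\min\{B(1),C(1)\}$.*

Proof:

Take $W=0$, so that $\kappa=1$. Then $v$ is good exactly when $v(s')\ge V^*(s)-\ell$ for each chosen state $s$ and each $s'\sim s$. By Lemma 2 with $\alpha=0$, the Bellman operator of the policy maps good functions to good functions. Its iterates converge to the value of the policy, which is therefore good. ■

## 4 Policy II: Randomized Imitation

Policy I always imitates the same state, so at the other states its guess is always wrong. Can a single lottery over guesses help every state at once? Admissibility is the condition which makes this possible.

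**Lemma 4** *For each $\ell\in\{B(\kappa_k),C(\kappa_k)\}$, some stationary randomized symmetric policy has loss at most $\ell$.*

Proof:

Take an admissible $W$ with $W(1)=w_k$. Consider a class $\{s_1,\dots,s_n\}$, where $n\le k$. Let $a_{im}$ be a counterpart at $s_i$ of $\sigma^*(s_m)$, with $a_{mm}=\sigma^*(s_m)$. A probability vector $p$ for each class defines a symmetric policy, which plays $a_{im}$ at $s_i$ with probability $p_m$. Call its Bellman operator $\mathcal T_p$.

We claim that for every good $v$, some $\mathcal T_pv$ is good. Fix a class and put $Q_{im}=Q_v(s_i,a_{im})$. Given a probability vector $b$, apply Lemma 2 at $s_m$ with $\alpha=b_m$, and average over $i\ne m$ with weights proportional to $b_i$. This gives

$$\sum_ib_iQ_{im}\ge U(s_m)+\eta G(b_m).\tag{5}$$

Consider the zero-sum game in which the maximizer picks $m$, the minimizer picks $(j,i,\alpha)$, and the payoff is

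$$\alpha Q_{jm}+(1-\alpha)Q_{im}-U(s_j)-\eta W(\alpha).$$

Fix a mixed strategy of the minimizer. Let $c$ be the distribution of $j$, and let $\alpha_j$ be the conditional mean of $\alpha$ given $j$. Let $b=\mathbb E[\alpha\mathbf e_j+(1-\alpha)\mathbf e_i]$, where the $\mathbf e_j$ are the unit vectors. Then $b_j\ge c_j\alpha_j$.

Suppose the maximizer draws $m$ from $c$. By (5) and the concavity of $W$, the expected payoff is at least

$$\eta\Bigl(\sum_mc_mG(b_m)-\sum_jc_jW(\alpha_j)\Bigr).$$

This is nonnegative by (2), after padding the vectors with zeros if $n<k$. The payoff is continuous and the strategy sets are compact. So the minimax theorem gives one $p$ with nonnegative payoff against every $(j,i,\alpha)$. Doing this in each class proves the claim.

Finally, assign to each good $v$ the set of good functions of the form $\mathcal T_pv$. We have shown that these sets are nonempty. Since $\mathcal T_pv$ is affine in $p$ and jointly continuous, and $p$ ranges over a compact convex set, the sets are convex and the assignment has a closed graph. Kakutani's fixed point theorem gives a good $v$ with $v=\mathcal T_pv$. This $v$ is the value of the policy $p$, and $v\ge V^*-\ell$. ■

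## 5 Policy III: Imitation with Memory

A stationary policy must treat alike all histories that end in the same class. This is why (2) allows the $\alpha_j$ to differ. What if the histories can be kept apart? Then only the case of equal $\alpha_j$ is needed, and for $k\ge3$ there is an explicit profile.

**Lemma 5** *Suppose a profile $W$ satisfies (2) whenever all the $\alpha_j$ are equal. Then some symmetric policy with memory has loss at most $B(1-\theta W(1))$.*

Proof:

Use the first choice of $(\ell,\Lambda)$ in Section 3. For a distribution $b$ on one class, let $\phi_n(b)$ be the best expected $n$-step return from $b$ of a symmetric policy with memory, with terminal value $M$. We show by induction that, for distributions $b,c$ on one class and $\alpha\in[0,1]$,

$$b\ge\alpha c\quad\Longrightarrow\quad\phi_n(b)\ge c\cdot U+\eta W(\alpha).\tag{6}$$

For $n=0$ this holds because $M\ge V^*$.

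For the inductive step, fix a state $s_j$ of the class, put $t=b_j$, and select the action class of $(s_j,\sigma^*(s_j))$. The next state has law $tP+(1-t)P'$. Here $P$ is the law from $s_j$, and $P'$ is a mixture of the laws from the other states (take $P'=P$ if $t=1$). For each class $y$, write $P(y),P'(y)$ for its masses and $P_y,P'_y$ for the conditional laws. Choose $0\le m_y\le\min(P(y),P'(y))$ with $\sum_ym_y=1-\delta$.

On $y$, the law of the next state dominates $tP(y)P_y+(1-t)m_yP'_y$. This measure has mass $\mu_y=tP(y)+(1-t)m_y$. If $\mu_y>0$, put $\alpha_y=tP(y)/\mu_y$. Returns are nonnegative and the policy observes $y$. So by (6), applied with $c=P_y$, it can secure a continuation value of at least

$$\sum_{y:\,\mu_y>0}\mu_y\bigl[P_y\cdot V^*-\ell-\eta(w-W(\alpha_y))\bigr].$$

Since $\mu_y\alpha_y=m_yt+(\mu_y-m_y)$, concavity gives $\mu_y(w-W(\alpha_y))\le m_y(w-W(t))$. Moreover, the nonnegative numbers $P(y)-\mu_y$ sum to $(1-t)\delta$, and $P_y\cdot V^*-\ell\le\Lambda$. The continuation value is therefore at least

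$$P\cdot V^*-\ell-(1-t)\delta\Lambda-(1-\delta)\eta(w-W(t)).$$

Discounting and adding the immediate reward gives (4) with $\alpha=t$. Thus $\phi_{n+1}(b)\ge U(s_j)+\eta G(b_j)$ for every $j$. Averaging with weights $c_j$ and using the hypothesis proves (6).

Now take $\alpha=1$ and $b=c$, and let $n\to\infty$. For every $c$, the best infinite-horizon return from $c$ is at least $c\cdot V^*-\ell$. Deterministic rules form a compact set in the product topology, values are continuous on this set, and private randomness allows mixing. So the attainable value vectors on a class form a compact convex set. By the minimax theorem, one of them is at least $V^*-\ell$ in every coordinate. The initial class is observed, so these policies combine into one. ■

**Lemma 6** *For $k\ge3$, some profile with $W(1)=\frac{k-1}{k(k-1-\beta)}$ satisfies the hypothesis of Lemma 5.*

Proof:

Let $f(t)=t-\frac2k\max(t-\frac12,0)$ and $W=f/(k-1-\beta)$. Then $G\ge\Psi/(k-1-\beta)$, where $\Psi(t)=(k-2)t+f(t)$. So it suffices to show

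$$\sum_jc_j\Psi(b_j)\ge f(\alpha)$$

when $b=\alpha c+(1-\alpha)d$ for a probability vector $d$. The left side is concave in $d$ and concave in $\alpha$, and $f$ is linear on each half of $[0,1]$. After relabeling, we may therefore assume $d=\mathbf e_k$ and $\alpha\in\{0,\frac12,1\}$.

The case $\alpha=0$ is trivial. For $\alpha=\frac12$, the Cauchy–Schwarz inequality shows that the sum is at least $\frac12(1-c_k)^2+c_k\ge\frac12$.

For $\alpha=1$ with all $c_j\le\frac12$, the sum is $(k-1)\sum_jc_j^2\ge(k-1)/k=f(1)$. If instead some $c_j=q>\frac12$, the sum is at least

$$(k-1)q^2+(1-q)^2-\frac{q(2q-1)}k=\frac{k-1}k+\frac{(kq-1)^2-q(2q-1)}k.$$

This is at least $f(1)$, because $kq-1\ge q\ge2q-1$. ■

## 6 Worst-Case MDPs: Lower Bounds

Could a different policy do better? In the MDPs below, two state-action pairs are equivalent when their states are equivalent and their actions are equal. The states $\top$ and $\bot$ are absorbing, each is a class by itself, and $\bot$ pays $0$. Every example has $\Delta T=\delta$, so the lower bounds also hold in the original parameters.

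The first example combines the bad state of (Zinkevich & Balch, 2001b) with two copies of the example of (Lobel & Parr, 2024).

**Lemma 7** *For each of $B(1)$ and $C(1)$, and all values of the parameters in its formula, there is an MDP with classes of at most two states in which every deterministic symmetric policy has that loss.*

Proof:

Take two equivalent states $s_1,s_2$. Action $j\in\{1,2\}$ is *right* at $s_j$ and *wrong* at the other state. A deterministic symmetric policy is wrong at one of the two.

For $B(1)$, scale so that $|R|=1$. A right action pays $1$ and stays in place. A wrong action pays $1-\Delta R$, moves to $\bot$ with probability $\delta$, and otherwise stays. The loss is $\frac1{1-\gamma}-\frac{1-\Delta R}{1-\beta}=B(1)$.

For $C(1)$, fix $\Omega\ge0$ and let $\top$ pay $\Delta R+\theta\Omega$. A right action pays $\Delta R$, moves to $\top$ with probability $\delta$, and otherwise stays. A wrong action pays $0$ and stays. Then $V^*(s_j)=(\Delta R+\gamma\delta\Omega)/(1-\gamma)$ and $|V^*|=\Omega$, while being wrong forever is worth $0$. ■

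**Lemma 8** *For $k\ge3$ and all values of $\gamma,\delta,\Delta R,|R|$, there is an MDP with classes of at most $k$ states in which every symmetric policy with memory has loss at least $B(\hat\kappa_k)$.*

Proof:

Scale so that $|R|=1$. Take the classes $X=\{x_1,\dots,x_k\}$, $Y=\{y_1,\dots,y_k\}$ and $\{\bot\}$, with actions $1,\dots,k$. Action $j$ is right at $x_j$, and also at $y_j$ if $j<k$. All other actions in $X\cup Y$ are wrong.

A right action pays $1$. It moves to a uniform state of $\{y_1,\dots,y_{k-1}\}$ with probability $1-\delta$, and otherwise to a uniform state of $X$. A wrong action pays $1-\Delta R$. It moves to $y_k$ with probability $1-\delta$, and otherwise to $\bot$.

Start uniformly on $X$, where $V^*=1/(1-\gamma)$, and let $\tau$ be the time of the first wrong action. The expected shortfall is $B(1)\,\mathbb E\gamma^\tau$. After each right action the state is freshly drawn, so

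$$\Pr[\tau>t]\le\frac{\rho^t}k,\qquad\text{where }\rho=\frac{1-\delta}{k-1}+\frac\delta k.$$

It follows that

$$\mathbb E\gamma^\tau=1-(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[\tau>t]\ge1-\frac{1-\gamma}{k(1-\gamma\rho)}.$$

Let $w=\frac{k-1}{k(k-1-\beta)}$. Then $k(1-\gamma\rho)=1/w-\gamma\delta$, so the right side equals $\frac{1-\theta w}{1-\gamma\delta w}$. Multiplying by $B(1)$ gives $B(\hat\kappa_k)$. ■

For stationary randomized policies we use a different method. We build an MDP which contains every local difficulty, up to a fine grid. Any policy that does well in it then yields an admissible profile.

**Lemma 9** *Let $|R|=1$ and $\eta_0=\Delta R+\gamma\delta/(1-\gamma)$, and suppose $(5+4\log_2h)\,\eta_0\le1$. For every $k\ge2$ and $\xi>0$, there is an MDP with these parameters, and classes of at most $k$ states, in which every stationary symmetric policy has loss at least $\kappa_kB(1)-\xi$.*

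Proof:

Let $\Gamma=2+2\log_2h$. We first construct an auxiliary MDP with discount $\beta$, actions $1,\dots,k$, and layers $0,\dots,N$. Each state $s$ has a level $u(s)\in[0,\Gamma]$.

Layer $0$ is one absorbing state with reward $0$ and level $0$, at which all actions count as right. Layer $n+1$ has one class $\{s_1,\dots,s_k\}$ for every list $(z_j,z'_j,u_j)_{j\le k}$ in which $z_j\sim z'_j$ lie in layers at most $n$ and $u_j\in\{0,\Gamma/N,\dots,\Gamma\}$. Set $u(s_j)=u_j$.

Action $j$ is right at $s_j$, where it pays $u_j-\beta u(z_j)$ and leads to $z_j$. At the other states of the class it is wrong, pays one unit less, and leads to $z'_j$. Always being right has value $u$, so $V^*\ge u$.

We claim that, for some $N$, every stationary symmetric policy has loss at least $h-w_k-\xi$. Suppose not. For each $N$, let $v$ be the value of a policy with smaller loss, and define

$$W_n(\alpha)=h+\min\bigl\{\alpha v(s)+(1-\alpha)v(s')-u(s):\ s\sim s'\text{ in layers at most }n\bigr\}.$$

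This function is concave. It is nondecreasing, because $s'$ may be taken to minimize $v$ in its class. Induction on the layers, using $1+\beta h=h$, gives $|v(s)-v(s')|\le h$ for $s\sim s'$, so $W_n$ is $h$-Lipschitz. Also $h=W_0\ge W_1\ge\cdots$ and $W_n(1)\ge w_k+\xi$. Thus each $W_n$ is a profile. Let $G_n(\alpha)=\alpha+\beta W_n(\alpha)$ and $D_n(\alpha)=G_n(1)-G_n(\alpha)$.

Fix $n<N$ and $b,c,(\alpha_j)$ as in Definition 3. Consider the class of layer $n+1$ in which $(z_j,z'_j)$ attains $W_n(b_j)$, and $u_j$ is the largest grid point not exceeding $\min(\Gamma,D_n(b_j))$. In this class,

$$\sum_ib_iQ_v(s_i,j)=u_j+G_n(b_j)-h\le G_n(1)-h\qquad\text{for every }j.$$

The policy is symmetric, so $\sum_ib_iv(s_i)\le G_n(1)-h$. On the other hand, since $b_j\ge c_j\alpha_j$,

$$\sum_ib_iv(s_i)\ge\sum_jc_j\Bigl(\alpha_jv(s_j)+(1-\alpha_j)\min_iv(s_i)\Bigr)\ge\sum_jc_j\bigl(u_j+W_{n+1}(\alpha_j)\bigr)-h.$$

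Together these give

$$\sum_jc_jW_{n+1}(\alpha_j)\le G_n(1)-\sum_jc_j\min(\Gamma,D_n(b_j))+\Gamma/N.$$

Profiles take values in $[-h,h]$. So for each $N$, some $n<N$ has $\int_0^1(W_n-W_{n+1})\le2h/N$. By the Arzelà–Ascoli theorem, along a subsequence of $N$ these two functions converge uniformly to a common profile $W$, with $W(1)\ge w_k+\xi$. Writing $D(\alpha)=G(1)-G(\alpha)$, we obtain

$$\sum_jc_jW(\alpha_j)\le G(1)-\sum_jc_j\min(\Gamma,D(b_j)).\tag{7}$$

Next we remove the truncation at $\Gamma$. Apply (7) with $c=(\frac12,\frac12)$, $b=(\frac x2,1-\frac x2)$ and $(\alpha_1,\alpha_2)=(x,1)$, padded with zeros. We have $G(1)-W(1)\le1$, and the Lipschitz bound gives $W(1)-W(x)\le D(x)$. Hence

$$\min(\Gamma,D(x/2))\le2+D(x).$$

Since $D(1)=0$, induction gives $D(2^{-i})\le2i$ for $i\le m=\lfloor\log_2h\rfloor$. The function $G$ is nondecreasing and $h$-Lipschitz, so $D\le D(0)\le2m+h2^{-m}\le\Gamma$. Therefore (7) is exactly (2), and $W$ is admissible with $W(1)>w_k$. This contradiction proves the claim.

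It remains to pass to discount $\gamma$. Add $\bot$, and add $\top$ with reward $1$. Keep each old transition with probability $1-\delta$. With probability $\delta$, send right actions to $\top$ and wrong actions to $\bot$. Where the right and wrong rewards were $r$ and $r-1$, make them $\Delta R+\eta_0(\Gamma+r)$ and $\eta_0(\Gamma+r)$. Since $|r|\le\Gamma$, the hypothesis places all rewards in $[0,1]$. The asymmetries are $\Delta R$ and $\delta$.

Counting the value of the jump to $\top$, every old reward has been multiplied by $\eta_0$ and increased by $\eta_0(\Gamma+1)$. The effective discount is $\beta$. So every loss is multiplied by $\eta_0\le1$. Finally, $\eta_0(h-w_k)=\kappa_kB(1)$. ■

The lemmas can now be collected into the main theorem.

**Theorem 1** *Consider a finite MDP with discount $\gamma\in[0,1)$, and a symmetry with at most $k\ge2$ states in each class. Let $\beta=\gamma(1-\delta)$ and $h=1/(1-\beta)$.*

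*(a) Some deterministic symmetric policy has loss at most $\min\{B(1),C(1)\}$. For such policies, each of $B(1)$ and $C(1)$ is the best possible bound in terms of the parameters it contains.*

*(b) There is a stationary randomized symmetric policy $sym$ such that for all $s\in\mathcal S$,*

$$V_{sym}(s)\ge V^*(s)-\min\{B(\kappa_k),C(\kappa_k)\},\qquad\text{where }\ \kappa_k\le1-\frac{(1-\beta)^2}{k-2\beta}.$$

*This bound is strictly smaller than (1) whenever (1) is positive. As $h\to\infty$,*

$$1-\kappa_2=\frac{\ln h+O(1)}h,\qquad1-\kappa_k=\frac{1+O(h^{-1/2})}{(k-2)h^2}\quad(k\ge3).$$

*(c) Over MDPs with $\delta=0$ and given $k,\gamma,\Delta R$, the supremum of the loss of the best stationary symmetric policy is exactly $\kappa_k\Delta R/(1-\gamma)$. Over MDPs with given $k,\gamma,\Delta R,\delta$ and $|R|>0$, it is at least*

$$\frac{B(\kappa_k)}{1+(1-\kappa_k)\gamma\delta/(1-\gamma)},\qquad\text{provided that}\quad(5+4\log_2h)\Bigl(\frac{\Delta R}{|R|}+\frac{\gamma\delta}{1-\gamma}\Bigr)\le1.$$

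*(d) If $k\ge3$, some symmetric policy with memory has loss at most $B(\hat\kappa_k)$. For such policies this is the best possible bound, for all values of $k\ge3$, $\gamma$, $\Delta R$, $|R|$ and $\delta$.*

Proof:

Part (a) is Lemmas 3 and 7, and part (d) is Lemmas 5, 6 and 8.

The bound and the estimates in (b) are Lemmas 4 and 1. For the comparison with (1), write

$$B(1)=\frac{\Delta R}{1-\beta}+\frac{|R|\,\delta\gamma}{(1-\gamma)(1-(1-\delta)\gamma)}.$$

Each term is at most the corresponding term of (1), because $\beta\le\gamma$ and $\delta\le\Delta T$. Since $\delta=0$ forces $\Delta T=0$, $B(1)$ is positive whenever (1) is. In that case $B$ is strictly increasing, so $B(\kappa_k)<B(1)$.

For (c), Lemma 9 and rescaling show that the supremum is at least $\kappa_kB(1)$. Moreover,

$$B(\kappa)=\kappa B(1)\Bigl(1+\frac{(1-\kappa)\gamma\delta}{1-\gamma+\kappa\gamma\delta}\Bigr)\le\kappa B(1)\Bigl(1+\frac{(1-\kappa)\gamma\delta}{1-\gamma}\Bigr).$$

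When $\delta=0$, the proviso holds once $|R|$ is large enough, and the lower bound meets the upper bound of (b). ■

## 7 Conclusion

Three features of the theorem deserve comment. The first is that only some asymmetries matter. The upper bounds compare $(s,\sigma^*(s))$ with the pairs equivalent to it and with nothing else, so they remain valid when $\Delta R$ and $\delta$ are maximized over these comparisons alone.

The second is that a long horizon need not ruin a symmetric policy. When $\Delta T>0$, the bound (1), multiplied by $1-\gamma$, tends to the uninformative value $\Delta R+|R|$ as $\gamma\to1$. In contrast, $(1-\gamma)C(\kappa)\le\Delta R+\delta|V^*|$. This stays small for small asymmetries, as long as the optimal values of different states remain a bounded distance apart.

The third is that randomization always improves the guarantee, but in the worst case it helps little over long horizons. With symmetric transitions, it saves about $\Delta R\ln h$ when classes are pairs, and only about $\Delta R/((k-2)h)$ when they may have $k\ge3$ states.

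Two questions remain open. We have not found the exact worst case for stationary randomized policies when $\delta>0$, or for policies with memory when $k=2$.
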